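\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PN}{\mathcal{P}_N}
\newcommand{\Ti}{T_{1:m}}

\begin{document}
\title{Which finite-difference formulae are\\ generalized simplex Hessians?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized simplex Hessian (GSH) approximates a Hessian by two nested linear least-squares fits. It is known to be order-$1$ accurate, and order-$2$ accurate when centered. This work asks which formulae the construction can produce. In dimension $n\geq2$, we prove that every finite-difference Hessian formula that is exact for quadratics and has its nodes on a lattice is identically equal to a GSH. The Hessian of a quadratic interpolation function is a GSH if and only if its sample set lies on a lattice.

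In particular, the GSH attains every order of accuracy. We determine, up to an absolute constant, the conditioning that this requires. If the inner matrices of directions have condition numbers at most $\frac12\sqrt{n+2}$, then the order is at most $2$. Condition numbers below $22\sqrt n$ suffice for every order.
\end{abstract}

\section{Introduction}

Model-based methods in derivative-free optimization (DFO) replace the derivatives of the objective function with estimates built from function values \cite{AH,CSV}. The basic estimate is the simplex gradient, which is the gradient of a linear interpolant. Its generalized version uses a least-squares fit and accepts any number of directions \cite{HJ}. Simplex Hessians based on quadratic interpolation appear in \cite{CSV,CV}.

Hare, Jarry-Bolduc and Planiden obtain a Hessian by nesting generalized simplex gradients. Their first construction \cite{HJP20} uses an outer matrix of directions $S$ and one inner matrix $T$. Their \emph{generalized simplex Hessian} (GSH) \cite{HJP} allows a separate inner matrix $T_i$ for each column of $S$. They prove that the GSH is order-$1$ accurate and that the \emph{generalized centered simplex Hessian} (GCSH), which is itself a GSH, is order-$2$ accurate. They also recognize three familiar objects as GSHs: forward differences, centered differences, and the interpolation Hessian on certain minimal poised sets.

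Later work has added to this list. Jarry-Bolduc and Planiden \cite{JP} choose the matrices so as to approximate selected entries of the Hessian. Chen \cite{Chen} and Chen, Hare and Roberts \cite{CHR} study models built from linear combinations of simplex derivatives, and \cite{CHR} gives conditions under which these coincide with minimum norm and minimum Frobenius norm models. Higher accuracy has been sought by other means, including classical difference weights \cite{Fornberg}, Richardson extrapolation of simplex gradients \cite{CT}, composition of higher-order differences \cite{PPBA}, and nested polynomial fits of higher degree \cite{GZZ}. To our knowledge, the set of all GSHs has not been investigated, and no GSH of order above $2$ has been reported.

In this work, we ask which finite-difference formulae are GSHs. One might expect a small class, since only linear fits are involved and the user chooses directions, never weights. In dimension one, or with a single inner matrix, the order indeed cannot exceed $2$. Separate inner matrices change the answer. For $n\geq2$, we prove the following.
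\begin{itemize}
\item Every formula that is exact for quadratics and has its nodes on a lattice is a GSH (Theorem \ref{thm:main}). Its weights may be real matrices, symmetric or not, and the equality holds for every function.
\item Order $3$ requires an inner matrix with condition number above $\frac12\sqrt{n+2}$ (Theorem \ref{thm:barrier}). Every order is attained with all condition numbers below $22\sqrt n$ (Theorem \ref{thm:upper}).
\item A GCSH of order $N$ can be built on $O(N^2n^2)$ sample points (Proposition \ref{prop:count}).
\item The interpolation Hessian on a poised set containing the point of interest is a GSH if and only if the set lies on a lattice (Proposition \ref{prop:interp}).
\end{itemize}
The proofs borrow some standard tools. We use the Nullstellensatz to show that solutions of certain difference equations are polynomials. We combine separation with Carath\'eodory's theorem, as in the usual proof of Tchakaloff's theorem on positive cubature \cite{Tchakaloff}.

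Section \ref{sec:prelim} fixes notation. Section \ref{sec:relation} proves the representation theorem. Section \ref{sec:order} relates the order of accuracy to conditioning. Section \ref{sec:sets} treats the number of sample points and quadratic interpolation, and Section \ref{sec:conc} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{HJP} and translate the point of interest to $x^0=\zero$. The coordinate vectors are $e^1,\dots,e^n$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The Moore--Penrose pseudoinverse of $T$ is $T^\dagger$, and its condition number is $\kappa(T)=\|T\|\|T^\dagger\|$. A \emph{lattice} is a set $A\Z^n$ with $A\in\R^{n\times n}$ invertible. We write $\partial_s$ for the derivative along $s$. We write $a\wedge b=ab^\top-ba^\top$, which is zero exactly when $a$ and $b$ are linearly dependent.

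\begin{df}[Simplex derivatives \cite{HJ,HJP}]
Let $f:\R^n\to\R$. The generalized simplex gradient over a matrix $T$ with columns $t^j$ is
\[
\nabla_sf(x;T)=(T^\top)^\dagger\big(f(x+t^j)-f(x)\big)_j .
\]
Let $S=[s^1\ \cdots\ s^m]\in\R^{n\times m}$ and $T_i\in\R^{n\times k_i}$ for $i\in\{1,\dots,m\}$. The GSH is
\[
\nabla_s^2f(\zero;S,\Ti)=(S^\top)^\dagger
\begin{bmatrix}(\nabla_sf(s^1;T_1)-\nabla_sf(\zero;T_1))^\top\\ \vdots\\ (\nabla_sf(s^m;T_m)-\nabla_sf(\zero;T_m))^\top\end{bmatrix}.
\]
The GCSH $\nabla_c^2f(\zero;S,\Ti)$ is the average of the GSHs over $(S,\Ti)$ and $(-S,-\Ti)$.
\end{df}

Our subject is the full Hessian, so \emph{$S$ and all $T_i$ have full row rank throughout}. Columns may repeat. Zero columns of $S$ contribute nothing and are excluded. The GCSH is the GSH over $[S\ \ {-S}]$ and $T_1,\dots,T_m,-T_1,\dots,-T_m$ \cite[Proposition 3.3]{HJP}.

\begin{df}[Formula and order]
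A \emph{formula} is a map $\F f=\sum_yf(y)W_y$, where only finitely many of the \emph{weights} $W_y\in\R^{n\times n}$ are nonzero. Its \emph{nodes} are the points $y$ with $W_y\neq0$. It has \emph{order at least $N$} if $\F f=\nabla^2f(\zero)$ for every polynomial $f$ of degree at most $N+1$. It is \emph{consistent} if it has order at least $1$.
\end{df}

By Taylor's theorem, $\F$ has order at least $N$ if and only if
\[
\Delta^{-2}\sum_yf(\Delta y)W_y=\nabla^2f(\zero)+O(\Delta^N)\quad\text{as }\Delta\to0
\]
for every $f\in\mathcal C^{N+2}$. For a GSH, the left side is the GSH over $\Delta S$ and $\Delta\Ti$.

For a scalar-, vector- or matrix-valued function $f$, write
\[
f[s,t]=f(s+t)-f(s)-f(t)+f(\zero).
\]
The \emph{dual vectors} of $T$ are the columns $u^j=(TT^\top)^{-1}t^j$ of $(T^\top)^\dagger$. They satisfy
\begin{equation}\label{eq:dual}
\sum_jt^j(u^j)^\top=\Id,\qquad \sum_ju^j(u^j)^\top=(TT^\top)^{-1}.
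\end{equation}
When $T$ is square, they form the dual basis of its columns. Define the formula
\[
\E_{s,T}f=\sum_jf[s,t^j]\,s(u^j)^\top .
\]
We pair formulae with matrix-valued functions $M$ by $\langle\F,M\rangle=\sum_y\tr(W_y^\top M(y))$. Thus
\[
\langle\E_{s,T},M\rangle=\sum_js^\top M[s,t^j]\,u^j .
\]
Let $\PN$ be the space of $n\times n$ matrix polynomials whose terms have degrees in $\{3,\dots,N+1\}$.

\begin{lem}\label{lem:basic}
The following hold.
\begin{enumerate}[(i)]
\item $SS^\top\,\nabla_s^2f(\zero;S,\Ti)=\sum_i\E_{s^i,T_i}f$.
\item If $f$ is quadratic, then $\E_{s,T}f=ss^\top\nabla^2f(\zero)$. Hence every GSH is consistent, and it has order at least $N$ if and only if $\sum_i\langle\E_{s^i,T_i},M\rangle=0$ for all $M\in\PN$.
\item If $A$ is invertible, then
\[
\nabla_s^2f(\zero;AS,A\Ti)=A^{-\top}\,\nabla_s^2(f\circ A)(\zero;S,\Ti)\,A^{-1}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
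Item (i) follows from $(S^\top)^\dagger=(SS^\top)^{-1}S$. For quadratic $f$ we have $f[s,t]=s^\top\nabla^2f(\zero)t$, so \eqref{eq:dual} and (i) give (ii). Item (iii) follows from $((AT)^\top)^\dagger=A^{-\top}(T^\top)^\dagger$, applied to $S$ and to each $T_i$.
\end{proof}

\begin{lem}\label{lem:radial}
Let $n\geq2$, let $s\neq\zero$ and let $g:\R^n\to\R^n$ be a polynomial map. If $g(x)\wedge x=0$ and $\partial_sg(x)\wedge x=0$ for all $x$, then $g=0$.
\end{lem}
\begin{proof}
Differentiating the first identity along $s$ and using the second gives $g(x)\wedge s=0$. Hence $g(x)=\zero$ whenever $x$ and $s$ are independent. Such $x$ are dense.
\end{proof}

\section{The relation between the GSH and finite-difference formulae}\label{sec:relation}

In this section, $n\geq2$. We first show that a pair of columns $\pm s$ can carry a weight that we are free to choose. Each of the two inner matrices receives one movable column. Moving these columns changes the weights at the fixed points, while the function values at the moving points cancel.

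\begin{df}[Block]
A \emph{block} $\beta$ consists of linearly independent vectors $p^1,\dots,p^{n-1},s\in\Z^n$ and a nonzero integer $\lambda$. Write $p=p^1$, and let $\pi^1,\dots,\pi^{n-1},\nu$ be the dual basis of $p^1,\dots,p^{n-1},s$. For $\tau\in\R$, define
\begin{align*}
T^+_\beta(\tau)&=\begin{bmatrix}\lambda p&p^2&\cdots&p^{n-1}&\tau p-\tfrac12s\end{bmatrix},\\
T^-_\beta(\tau)&=\begin{bmatrix}p&p^2&\cdots&p^{n-1}&\tau p+\tfrac12s\end{bmatrix},\\
\V_\beta f&=\big(\lambda^{-1}f[s,\lambda p]+f[-s,p]\big)\,s\nu^\top,\\
Y_\beta&=\{\zero,\pm s,\ p,\ p-s,\ \lambda p,\ \lambda p+s\}\cup\{p^j,\ p^j\pm s:2\leq j\leq n-1\}.
\end{align*}
\end{df}

\begin{lem}\label{lem:block}
The matrices $T_\beta^\pm(\tau)$ are invertible, and there is a formula $\U_\beta$, independent of $\tau$, such that
\[
\E_{s,T_\beta^+(\tau)}+\E_{-s,T_\beta^-(\tau)}=\U_\beta+2\tau\V_\beta .
\]
The nodes of $\U_\beta$ and $\V_\beta$ lie in $Y_\beta$. For quadratic $f$, we have $\U_\beta f=2ss^\top\nabla^2f(\zero)$ and $\V_\beta f=0$.
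\end{lem}
\begin{proof}
The columns of $T^+_\beta(\tau)$ and of $T^-_\beta(\tau)$ have the respective dual bases
\[
\lambda^{-1}(\pi^1+2\tau\nu),\ \pi^2,\dots,\pi^{n-1},\ -2\nu
\qquad\text{and}\qquad
\pi^1-2\tau\nu,\ \pi^2,\dots,\pi^{n-1},\ 2\nu .
\]
The two last columns together contribute
\[
-2\big(f[s,\tau p-\tfrac12s]+f[-s,\tau p+\tfrac12s]\big)s\nu^\top
=2\big(f(s)-2f(\zero)+f(-s)\big)s\nu^\top,
\]
because the values $f(\tau p\pm\frac12s)$ cancel. The two first columns contribute
\[
\big(\lambda^{-1}f[s,\lambda p]-f[-s,p]\big)s(\pi^1)^\top+2\tau\V_\beta f .
\]
The contributions of the other columns do not depend on $\tau$ and have their nodes in $Y_\beta$. The last assertion follows from Lemma \ref{lem:basic}(ii), which applies for every $\tau$.
\end{proof}

\begin{remark}\label{rem:normals}
Given independent $s,p\in\Z^n$, we can complete them to a block using coordinate vectors $p^2,\dots,p^{n-1}$. Replacing one such $p^j$ with $p^j+s$ replaces $\nu$ with $\nu-\pi^j$. The vectors $\nu$ of these $n-1$ blocks span $p^\perp$.
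\end{remark}

We must now show that the formulae $\V_\beta$ span everything that vanishes on quadratics. The next lemma is the dual form of this statement.

\begin{lem}\label{lem:rigid}
Let $M:\Z^n\to\R^{n\times n}$ satisfy $\langle\V_\beta,M\rangle=0$ for every block $\beta$. Then the entries of $M$ are polynomials of degree at most $2$.
\end{lem}
\begin{proof}
By Remark \ref{rem:normals}, for all independent $s,p\in\Z^n$, all $\nu\in p^\perp$ and all $\lambda\in\Z$,
\begin{equation}\label{eq:star}
s^\top\big(M[s,\lambda p]+\lambda M[-s,p]\big)\nu=0 .
\end{equation}
(The case $\lambda=0$ is trivial.) In particular,
\begin{equation}\label{eq:affine}
\lambda\mapsto s^\top\big(M(s+\lambda p)-M(\lambda p)\big)\nu\quad\text{is affine on }\Z .
\end{equation}
Write $D_pM(x)=M(x+p)-M(x)$.

\smallskip\noindent\textbf{Step I: $D_p^3(p^\top M\nu)=0$ on $\Z^n$ for all $p\in\Z^n\setminus\{\zero\}$ and $\nu\in p^\perp$.}
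The operator $D_p$ is a factor of $D_{kp}$ for every positive integer $k$, so we may assume that $\Z^n\cap\R p=\Z p$. Let $w=D_p^2M\nu$. Take the second difference in \eqref{eq:affine}, and then set $s=x-\lambda p$. This gives
\begin{equation}\label{eq:w}
(x-\lambda p)^\top w(\lambda p)=(x-\lambda p)^\top w(x),\qquad x\in\Z^n\setminus\Z p,\ \lambda\in\Z .
\end{equation}
The right side is affine in $\lambda$. Subtracting the identities for $2x$ and $x$ shows that $x^\top w(\lambda p)$ is affine in $\lambda$. These $x$ span $\R^n$, so $w(\lambda p)=w_0+\lambda w_1$ for some vectors $w_0,w_1$. Comparing the coefficients of $\lambda^2$ and $\lambda$ in \eqref{eq:w} gives
\[
p^\top w_1=0,\qquad p^\top w(x)=p^\top w_0-x^\top w_1 .
\]
By the first equation, the second also holds for $x\in\Z p$, and its right side is unchanged by $x\mapsto x+p$. Hence $D_p(p^\top w)=0$.

\smallskip\noindent\textbf{Step II: $M$ is a polynomial.}
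Write $M=M'+\mu\Id$ with $\tr M'=0$. Let complex Laurent polynomials in $z_1,\dots,z_n$ act on functions on $\Z^n$, with $z^p$ acting as the shift by $p$. Let $I$ be the ideal of those that annihilate $M'$.

Fix $\zeta\in(\mathbb C\setminus\{0\})^n$ with $\zeta\neq(1,\dots,1)$, and let $P=\{p\in\Z^n:\zeta^p\neq1\}$. For $p_0\in P$ we have $\Z^n=P\cup(P-p_0)$. Hence $P$ is not covered by finitely many proper subspaces. Suppose that a matrix $X$ satisfies $p^\top X\nu=0$ for all $p\in P$ and $\nu\in p^\perp$. Then every $p\in P$ is an eigenvector of $X^\top$, so $X$ is a multiple of $\Id$.

It follows that finitely many of the functionals $X\mapsto p^\top X\nu$, involving vectors $p_1,\dots,p_l\in P$, determine a traceless matrix. Since $p^\top M'\nu=p^\top M\nu$, Step I gives $\prod_i(z^{p_i}-1)^3\in I$. This product is nonzero at $\zeta$. Thus $(1,\dots,1)$ is the only possible common zero of $I$. By Hilbert's Nullstellensatz, there is $k\geq2$ with $(z_a-1)^k\in I$ for all $a$, that is, $D_{e^a}^kM'=0$.

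Now take the $k$th difference in \eqref{eq:affine} with $p=e^a$, choosing $\nu\in p^\perp$ with $s^\top\nu\neq0$. We obtain $D_p^k\mu(x)=D_p^k\mu(\lambda p)$ for all $x\notin\Z p$ and $\lambda\in\Z$. So $D_p^k\mu$ is constant. Therefore $D_{e^a}^{k+1}M=0$ for all $a$, and $M$ is a polynomial.

\smallskip\noindent\textbf{Step III: the degree is at most $2$.}
Suppose that $M$ has degree $d\geq3$, with top homogeneous part $M_d$. By \eqref{eq:star},
\[
\big((M[s,2p]+2M[-s,p])^\top s\big)\wedge p=0 .
\]
This polynomial identity holds for all independent integer pairs, and hence for all $s,p\in\R^n$. Let $g(p)=(\partial_sM_d(p))^\top s$. We have
\[
M_d[s,t]=\sum_{i=1}^{d-1}\frac{1}{i!}\partial_s^iM_d(t).
\]
So the parts of $(M[s,2p]+2M[-s,p])^\top s$ with degrees $(2,d-1)$ and $(3,d-2)$ in $(s,p)$ are
\[
(2^{d-1}-2)\,g(p)\qquad\text{and}\qquad\tfrac12(2^{d-2}+2)\,\partial_sg(p).
\]
Both coefficients are nonzero, so Lemma \ref{lem:radial} gives $g=0$ for every $s$. Thus every column $v$ of $M_d$ satisfies $s^\top\partial_sv=0$ for all $s$, that is, $\partial_bv_c+\partial_cv_b=0$. This is the classical equation of an infinitesimal rigid motion. It makes $\partial_a\partial_bv_c$ symmetric in $(a,b)$ and antisymmetric in $(b,c)$, and hence zero. This contradicts $d\geq3$.
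\end{proof}

Each block brings a fixed term $\U_\beta$, which must itself be corrected by other blocks. To avoid an infinite regress, we need a finite set of nodes on which the blocks already suffice. Let $\Lambda_r=\{y\in\Z^n:\|y\|\leq r\}$. Let $Z_r$ be the space of formulae that have their nodes in $\Lambda_r$ and vanish on all quadratics. Let
\[
L_r=\operatorname{span}\{\V_\beta:Y_\beta\subseteq\Lambda_r\}\subseteq Z_r .
\]

\begin{lem}\label{lem:closed}
There is $r_1$, depending only on $n$, such that $L_r=Z_r$ for all $r\geq r_1$.
\end{lem}
\begin{proof}
Let $r_0=20\sqrt n$, and let $y\in\Z^n$ satisfy $\|y\|>r_0$. We claim that every matrix is the weight at $y$ of an element of $L_{\|y\|}$ whose other nodes are all shorter than $y$.

Choose $a$ with $|y_a|$ maximal, so that $|y_a|>20$, and let $\epsilon$ be the sign of $y_a$. The vectors $\epsilon e^a$ and $2\epsilon e^a\pm e^b$, $b\neq a$, are pairwise nonparallel. They still span $\R^n$ after any one is removed. Hence those that are not parallel to $y$ span $\R^n$.

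Let $v$ be one of them and let $s\in\{v,2v\}$. Then $\|s\|^2\leq20<s^\top y$, so $y-s$ and $y-2s$ are shorter than $y$. Take the blocks of Remark \ref{rem:normals} with $p=y-s$ and $\lambda=1$. Apart from $y$, $y-s$ and $y-2s$, the points of $Y_\beta$ have norm at most $1+2\|s\|<10$. The weight of $\V_\beta$ at $y$ is $s\nu^\top$. Linear combinations therefore give the weight $v\nu^\top$ for every
\[
\nu\in(y-v)^\perp+(y-2v)^\perp=\R^n .
\]
Varying $v$ proves the claim.

Removing nodes in decreasing order of norm, we obtain $Z_r=L_r+Z_{r_0}$ for $r\geq r_0$. Every linear functional on the formulae with nodes in $\Z^n$ has the form $\langle\cdot,M\rangle$. By Lemma \ref{lem:rigid}, a functional that vanishes on all $\V_\beta$ vanishes on $Z_{r_0}$. Hence $Z_{r_0}$ lies in the span of all the $\V_\beta$. Since it is finite-dimensional, it lies in $L_{r_1}$ for some $r_1\geq r_0$.
\end{proof}

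\begin{thm}[Every consistent lattice formula is a GSH]\label{thm:main}
Let $n\geq2$ and let $\F$ be a consistent formula whose nodes lie in a lattice. Then there are a full row rank matrix $S$ and invertible matrices $T_1,\dots,T_m$ such that
\[
\F f=\nabla_s^2f(\zero;S,\Ti)\qquad\text{for every }f:\R^n\to\R .
\]
If, in addition, $W_{-y}=W_y$ for all $y$, then also $\F f=\nabla_c^2f(\zero;S,\Ti)$.
\end{thm}
\begin{proof}
By Lemma \ref{lem:basic}(iii), we may assume that the lattice is $\Z^n$. Choose $r\geq r_1$ so that $\Lambda_r$ contains the nodes of $\F$. Let $\beta$ range over the finitely many blocks with $Y_\beta\subseteq\Lambda_r$. Let $S$ have the two columns $\pm s$ for each such block. Every coordinate vector occurs, so $S$ has full row rank.

By Lemma \ref{lem:block}, the formula $SS^\top\F-\sum_\beta\U_\beta$ vanishes on quadratics, so it belongs to $Z_r$. By Lemma \ref{lem:closed}, there are real numbers $\tau_\beta$ such that
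\[
SS^\top\F=\sum_\beta(\U_\beta+2\tau_\beta\V_\beta).
\]
Assign the inner matrices $T_\beta^\pm(\tau_\beta)$ to the columns $\pm s$ of block $\beta$. By Lemmas \ref{lem:block} and \ref{lem:basic}(i), the resulting GSH is $\F$.

By Lemma \ref{lem:basic}(iii), the GSH over $(-S,-\Ti)$ has the weight $W_{-y}$ at $y$. This gives the last assertion.
\end{proof}

\begin{remark}
One matrix $S$ serves for all consistent formulae on $\Lambda_r$. Only the last column of each $T_i$ depends on the formula. Sample points with zero total weight cannot be avoided in general: only countably many GSHs have all their sample points in $\Lambda_r$, whereas there are uncountably many consistent formulae with node set $\Lambda_r$ when $r$ is large.
\end{remark}

\section{Order of accuracy and conditioning}\label{sec:order}

Lattice formulae exist at every order, so Theorem \ref{thm:main} yields GSHs of every order. It gives no control on the inner matrices. In this section, we determine how well conditioned they can be.

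Both bounds come from two families of test functions. For integers $q\geq1$, define
\[
A_q(s,T)=\big\langle\E_{s,T},\|x\|^{2q+2}\Id\big\rangle,\qquad
B_q(s,T)=\big\langle\E_{s,T},\|x\|^{2q}xx^\top\big\rangle .
\]
When $\|s\|=1$, we use the notation
\[
\sigma_j=s^\top t^j,\quad\rho_j=\|t^j\|^2,\quad R_j=1+2\sigma_j+\rho_j,\quad
\omega_j=s^\top u^j,\quad\ell_j=(t^j)^\top u^j .
\]
Then $R_j=\|s+t^j\|^2$, and
\begin{equation}\label{eq:AB}
\begin{aligned}
A_q&=\sum_j\big(R_j^{q+1}-\rho_j^{q+1}-1\big)\omega_j,\\
B_q&=\sum_j\big(R_j^q(1+\sigma_j)(\omega_j+\ell_j)-\omega_j-\rho_j^q\sigma_j\ell_j\big).
\end{aligned}
\end{equation}
If $M$ is homogeneous of degree $d$ and $c>0$, then
\begin{equation}\label{eq:scale}
\langle\E_{cs,cT},M\rangle=c^d\langle\E_{s,T},M\rangle .
\end{equation}

\begin{thm}[Order barriers]\label{thm:barrier}
Consider the GSH over $S$ and $\Ti$.
\begin{enumerate}[(i)]
\item If $n\geq2$ and $S$ is square, then the order is exactly $1$.
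\item If the matrices $T_iT_i^\top$ are multiples of one another, then the order is at most $2$. This covers the case $n=1$, and every GSH or GCSH with $T_1=\dots=T_m$.
\item If $\kappa(T_i)\leq\frac12\sqrt{n+2}$ for all $i$, then the order is at most $2$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Suppose that the order is at least $2$. The columns of $S$ are independent, so each $\E_{s^i,T_i}$ vanishes on cubic forms. With $s=s^1$ and $T=T_1$, this gives $\sum_jf[s,t^j]t^j=\zero$ for every cubic form $f$. Choose linear forms $\phi$ and $\psi\neq0$ with $\phi(s)=1$ and $\psi(s)=0$. Take $f=\phi\psi^2$ and apply $\phi$ to the sum. Then take $f=\phi^2\psi$ and apply $\psi$. We obtain
\[
\sum_j\phi(t^j)\psi(t^j)^2=0,\qquad\sum_j\big(1+2\phi(t^j)\big)\psi(t^j)^2=0 .
\]
Hence $\psi(t^j)=0$ for all $j$, which contradicts the rank of $T$.

(ii) Write $T_iT_i^\top=c_iG$ with $c_i>0$, and let $f(x)=x_1^4$. Let $a_i$ be the first coordinate of $s^i$, and let $b_{ij}$ be the first coordinate of the $j$th column of $T_i$. Then
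\[
(e^1)^\top\Big(\sum_i\E_{s^i,T_i}f\Big)Ge^1=\sum_{i,j}c_i^{-1}a_i^2b_{ij}^2\big(4a_i^2+6a_ib_{ij}+4b_{ij}^2\big).
\]
Every term is nonnegative, and some term is positive by the rank assumptions. So the GSH is not exact for $f$.

(iii) Fix $s$ with $\|s\|=1$ and a matrix $T$ with $\kappa=\kappa(T)\leq\frac12\sqrt{n+2}$. Set $\eta_j=2\sigma_j^2+\rho_j$ and $X=(\sum_j\ell_j\eta_j)^{1/2}$. By \eqref{eq:dual}, we have $\sum_j\omega_j\sigma_j=1$ and $\sum_j\ell_j=n$. Expanding \eqref{eq:AB} gives
\begin{align*}
B_1-\tfrac14A_1&=\sum_j\Big(\omega_j\big(2\sigma_j+\tfrac12\eta_j\big)+\ell_j(1+3\sigma_j+\eta_j)\Big)\\
&=n+2+X^2+\tfrac12\sum_j\omega_j\eta_j+3\sum_j\ell_j\sigma_j .
\end{align*}
Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $TT^\top$, so that $\kappa^2=\lambda_+/\lambda_-$. We have $\lambda_-\ell_j\leq\rho_j\leq\eta_j\leq3\rho_j\leq3\lambda_+\ell_j$. Together with \eqref{eq:dual}, this yields
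\[
\sum_j\omega_j^2\leq\frac1{\lambda_-},\qquad\sum_j\eta_j^2\leq3\lambda_+X^2,\qquad
\sum_j\sigma_j^2\leq\lambda_+,\qquad\sum_j\ell_j^2\leq\frac{X^2}{\lambda_-}.
\]
By the Cauchy--Schwarz inequality, and since $(3+\frac{\sqrt3}2)^2<15$,
\[
B_1-\tfrac14A_1\geq n+2+X^2-\Big(3+\tfrac{\sqrt3}{2}\Big)\kappa X\geq n+2-\tfrac{15}4\kappa^2\geq\frac{n+2}{16}.
\]
Let $M(x)=\|x\|^2xx^\top-\frac14\|x\|^4\Id$, which belongs to $\mathcal P_3$. By \eqref{eq:scale},
\[
\sum_i\langle\E_{s^i,T_i},M\rangle\geq\frac{n+2}{16}\sum_i\|s^i\|^4>0 .
\]
By Lemma \ref{lem:basic}(ii), the order is less than $3$.
\end{proof}

Item (iii) places no restriction on $S$, on the radii, or on the numbers of columns. We now show that it is sharp up to a constant factor, and that orders above $3$ require no worse conditioning. For $n\geq2$, define the open set
\[
\Omega=\{(s,T):s\neq\zero,\ T\in\R^{n\times n}\text{ invertible},\ \kappa(T)<22\sqrt n\}.
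\]

\begin{lem}\label{lem:three}
Let $q\geq1$ and $a,b\in\R$. If $aA_q+bB_q\geq0$ on $\Omega$, then $a=b=0$.
\end{lem}
\begin{proof}
We give three pairs in $\Omega$, each with $s=e^1$, and estimate the ratio $\theta=B_q/A_q$ for each. Since $T$ is square, $\ell_j=1$ in \eqref{eq:AB}.

\smallskip\noindent\textbf{Pair I.} For $T=\Id$, we have $A_q=4^{q+1}-2$ and $B_q=A_q+(n-1)2^q$. Thus $A_q>0$ and $\theta>1$.

\smallskip\noindent\textbf{Pair II.} Let $\gamma=1/(12n)\leq1/24$ and $\rho=1+2\gamma$. Let $v^1,\dots,v^n$ be the vertices of a regular simplex in $s^\perp$, centered at $\zero$, with $\|v^j\|^2=\rho-\gamma^2$. Set $t^j=v^j-\gamma s$. Then
\[
TT^\top=n\gamma^2ss^\top+\frac{n(\rho-\gamma^2)}{n-1}(\Id-ss^\top),\qquad
\kappa(T)^2=\frac{\rho-\gamma^2}{(n-1)\gamma^2}\leq312n .
\]
For every $j$, we have $\sigma_j=-\gamma$, $\rho_j=\rho$, $R_j=2$ and $\omega_j=-12$. Hence
\[
-A_q/n=12\big(2^{q+1}-\rho^{q+1}-1\big),\qquad -B_q/n=11(1-\gamma)2^q-12-\gamma\rho^q .
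\]
Using $1\leq\rho^q\leq\rho^{q+1}\leq2^q$ and $12\gamma\leq\frac12$, we find
\[
9(2^q-1)\leq\tfrac{21}2\,2^q-12\leq-B_q/n<12(2^q-1)\leq-A_q/n\leq24(2^q-1).
\]
Thus $A_q<0$ and $\frac38\leq\theta<1$.

\smallskip\noindent\textbf{Pair III.} Let $T_0$ be block diagonal with blocks $\left[\begin{smallmatrix}5&2\\10&5\end{smallmatrix}\right]$ and $n^{-1/2}\Id_{n-2}$. The first block has determinant $5$ and squared Frobenius norm $154$. Therefore
\[
\kappa(T_0)\leq\max\{154/5,\sqrt{154n}\}<22\sqrt n .
\]
Let $\sigma_j,\rho_j,\omega_j$ refer to $T_0$, and take $T=cT_0$. As $c\to\infty$, \eqref{eq:AB} gives
\begin{align*}
c^{-2q}A_q&\to(2q+2)\sum_j\rho_j^q\sigma_j\omega_j,\\
c^{-2q}B_q&\to\sum_j\rho_j^q\big(\sigma_j\omega_j+1+2q\sigma_j^2/\rho_j\big).
\end{align*}
The triples $(\sigma_j,\rho_j,\omega_j)$ are $(5,125,1)$, $(2,29,-2)$ and $n-2$ copies of $(0,1/n,0)$. Hence
\[
\sum_j\rho_j^q\sigma_j\omega_j\geq4\cdot125^q,\qquad\sum_j\rho_j^q\leq\tfrac54\cdot125^q,\qquad
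\frac{1+2q\sigma_j^2/\rho_j}{2q+2}\leq\frac{1+2q/5}{2q+2}\leq\frac7{20}.
\]
The limit of $\theta$ is therefore at most $\frac14+\frac7{20}\cdot\frac5{16}=\frac{23}{64}$. For large $c$, we have $A_q>0$ and $\theta<\frac38$.

\smallskip
The affine function $a+b\theta$ is nonnegative at the ratios of Pairs I and III. It is nonpositive at the ratio of Pair II, which lies strictly between them. So it vanishes identically.
\end{proof}

\begin{thm}[Every order with condition numbers $O(\sqrt n)$]\label{thm:upper}
Let $n\geq2$ and $N\geq3$. There is a GSH of order at least $N$ such that $\kappa(S)=1$, every $T_i$ is square with $\kappa(T_i)<22\sqrt n$, and all the matrices have integer entries.
\end{thm}
\begin{proof}
We first show that if $M\in\PN$ satisfies $\langle\E_{s,T},M\rangle\geq0$ on $\Omega$, then equality holds on all of $\Omega$. Average over the orthogonal group with its Haar probability measure, setting $\overline M(x)=\int Q^\top M(Qx)Q\,dQ$. For $(s,T)\in\Omega$,
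\begin{equation}\label{eq:average}
\langle\E_{s,T},\overline M\rangle=\int\langle\E_{Qs,QT},M\rangle\,dQ\geq0 .
\end{equation}
Suppose that $\overline M\neq0$, and let $\overline M_d$ be its top homogeneous part. It satisfies $\overline M_d(Qx)=Q\overline M_d(x)Q^\top$ for all orthogonal $Q$. Taking $Q=-\Id$ shows that $d$ is even, so $d=2q+2$ with $q\geq1$. Taking the matrices $Q$ that fix $e^1$ shows that $\overline M_d(e^1)=a\Id+b\,e^1(e^1)^\top$ for some $a,b$. Hence
\[
\overline M_d(x)=a\|x\|^{2q+2}\Id+b\|x\|^{2q}xx^\top .
\]
Apply \eqref{eq:average} to $(cs,cT)$ and let $c\to\infty$. By \eqref{eq:scale}, we get $aA_q+bB_q\geq0$ on $\Omega$. Lemma \ref{lem:three} gives $\overline M_d=0$, a contradiction. So $\overline M=0$. The integrand in \eqref{eq:average} is continuous and nonnegative, so it vanishes at $Q=\Id$, as required.

Regard each $\E_{s,T}$ as a linear functional on $\PN$. Let $C$ be the convex cone generated by the functionals of the rational pairs in $\Omega$. These functionals have rational coordinates in the monomial basis. Rational pairs are dense in $\Omega$, so every linear function that is nonnegative on $C$ vanishes on $C$. By the separation theorem, $C$ is a subspace.

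In particular, $-\sum_a\E_{e^a,\Id}\in C$. By Carath\'eodory's theorem, it is a nonnegative combination of linearly independent generators. The coefficients are the unique solution of a rational linear system, so they are rational. Clear denominators and repeat each pair accordingly. We obtain a finite list of rational pairs $(s^i,T_i)\in\Omega$, including every $(e^a,\Id)$, such that $\sum_i\E_{s^i,T_i}$ vanishes on $\PN$. By Lemma \ref{lem:basic}(ii), this list defines a GSH of order at least $N$.

Finally, replace the list with the union, counting repetitions, of its images under all signed permutation matrices. Then multiply all directions by a common denominator. By Lemma \ref{lem:basic}, the order is still at least $N$. The condition numbers of the inner matrices are unchanged, and $SS^\top$ becomes a multiple of $\Id$.
\end{proof}

\section{Sample sets and quadratic interpolation}\label{sec:sets}

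The constructions above make no attempt to save function evaluations. We now show that, at any fixed order, the number of distinct sample points can be kept quadratic in $n$, as it is for the minimal poised sets of \cite{HJP}.

\begin{prop}\label{prop:count}
Let $n\geq2$ and let $N\geq4$ be even. There is a GCSH of order at least $N$ that uses at most $4N(N+2)n^2$ distinct sample points, and in which every column of $S$ is a coordinate vector.
\end{prop}
\begin{proof}
We begin in the plane. Let $V$ be the space of polynomial maps $v:\R^2\to\R^2$ whose monomials are divisible by $x_1$ and have degrees in $\{4,6,\dots,N\}$. Then $\dim V=\frac12N(N+2)-4$. For $v\in V$ and invertible $T=[t^1\ t^2]$, set $g(t)=v[e^1,t]$ and
\begin{equation}\label{eq:J}
J_T(v)=\sum_{j=1}^2g(t^j)^\top u^j=\frac{\det[g(t^1)\ \ t^2]+\det[t^1\ \ g(t^2)]}{\det T}.
\end{equation}

Let $v\neq0$ have top homogeneous part $v_d$. Since $v$ is even, the parts of $g$ of degrees $d-1$ and $d-2$ are $\partial_1v_d\neq0$ and $\frac12\partial_1^2v_d$. By Lemma \ref{lem:radial}, the polynomial $h(t)=\det[g(t)\ \ t]$ has a nonzero homogeneous part of degree at least $d-1\geq3$. Choose $t$ with $h(2t)\neq4h(t)$, and choose $t'$ independent of $t$. Take $t^1=t$ and $t^2=2t+\epsilon t'$. As $\epsilon\to0$, the numerator in \eqref{eq:J} tends to $2h(t)-\frac12h(2t)\neq0$, while the denominator is $\epsilon\det[t\ \ t']$. So $J_T(v)$ is unbounded above and below. By continuity, this remains true over rational $T$.

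The convex hull of the functionals $J_T$ with $T$ rational thus lies in no half-space, so it is the whole dual space of $V$. It contains the rational functional $v\mapsto-(n-2)(e^2)^\top v[e^1,e^2]$. By Carath\'eodory's theorem, this functional is a convex combination of $K\leq\dim V+1$ affinely independent $J_{T_l}$, necessarily with rational coefficients. Hence there are positive integers $m_l$ such that
\begin{equation}\label{eq:planar}
\sum_{l=1}^Km_l\Big(\sum_{j=1}^2f[e^1,t_l^j]\,u_l^j+(n-2)f[e^1,e^2]\,e^2\Big)=\zero
\end{equation}
for every form $f$ on $\R^2$ of degree $4,6,\dots,N$. Here we used that $f[e^1,t]=0$ when $f$ is a power of $x_2$.

Now work in $\R^n$. For $a\neq b$, place the two rows of $T_l$ in coordinates $a$ and $b$, and append the columns $e^c$ for $c\notin\{a,b\}$. Call the result $T_l^{a,b}$. Use each pair $(e^a,T_l^{a,b})$ exactly $m_l$ times. For fixed $a$ and $l$, each $e^c$ with $c\neq a$ is appended for $n-2$ values of $b$. Therefore $\sum_{b\neq a}\sum_lm_l\E_{e^a,T_l^{a,b}}f$ is zero outside row $a$, and that row is a sum of expressions \eqref{eq:planar}, one for each coordinate plane containing $e^a$. So the GSH vanishes on forms of degree $4,6,\dots,N$. The GCSH agrees with it on even functions and vanishes on odd functions, so it has order at least $N$.

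The sample points are among the $n^2+n+1$ points $\zero,\pm e^a,\pm(e^a+e^c)$ and at most $8Kn(n-1)$ others. Since $8K\leq4N(N+2)-24$, the bound follows.
\end{proof}

\begin{ex}
Let $n=2$ and
\[
T_1=\begin{bmatrix}-1&1\\-7\sqrt2&9\sqrt2\end{bmatrix},\quad
T_2=\begin{bmatrix}-2&-1\\5\sqrt7&3\sqrt7\end{bmatrix},\quad
T_3=\begin{bmatrix}-1&0\\0&\sqrt{111}\end{bmatrix}.
\]
Let $P=\operatorname{Diag}(1,-1)$ and let $Q$ exchange the two coordinates. The GCSH built from the twelve pairs $(e^1,T_l)$, $(e^1,PT_l)$, $(e^2,QT_l)$, $(e^2,QPT_l)$ has order at least $4$.
\end{ex}
\begin{proof}
By centering and symmetry, it suffices to check the first row on quartic monomials. For $t=(a,b)$, the values of $f[e^1,t]$ for $f=x_1^4,\ x_1^2x_2^2,\ x_1^3x_2,\ x_1x_2^3,\ x_2^4$ are
\[
4a+6a^2+4a^3,\qquad(1+2a)b^2,\qquad(1+3a+3a^2)b,\qquad b^3,\qquad0 .
\]
Adding the reflected pair cancels the $(1,2)$ entry when $f$ is even in $x_2$, and the $(1,1)$ entry when $f$ is odd in $x_2$. It doubles the other entry. The surviving entries of $\E_{e^1,T_l}f$ are
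\[
\begin{array}{c|rrrr}
&x_1^4&x_1^2x_2^2&x_1^3x_2&x_1x_2^3\\\hline
T_1&-40&-1260&28&386\\
T_2&38&1260&-29&-497\\
T_3&2&0&1&111
\end{array}
\]
and every column sums to zero.
\end{proof}

We close by deciding when quadratic interpolation gives a GSH. A set $\mathcal Y$ is \emph{poised for quadratic interpolation} if every function agrees on $\mathcal Y$ with exactly one quadratic. The Hessian of that quadratic is a consistent formula, which we denote by $\F_{\mathcal Y}$.

\begin{prop}\label{prop:interp}
Let $n\geq2$ and let $\mathcal Y\ni\zero$ be poised for quadratic interpolation. Then $\F_{\mathcal Y}$ is a GSH if and only if $\mathcal Y$ is contained in a lattice.
\end{prop}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}. Conversely, suppose that $\F_{\mathcal Y}$ is the GSH over $S$ and $\Ti$. By poisedness, $\mathcal Y$ contains a basis $y^1,\dots,y^n$ of $\R^n$. If every point of $\mathcal Y$ has rational coordinates in this basis, then $\mathcal Y$ lies in a lattice.

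Otherwise, some $y\in\mathcal Y$ is not a rational combination of the $y^i$. On the rational span of $\mathcal Y$ and all the directions, choose a $\mathbb Q$-linear function $f$ with $f(y^i)=0$ for all $i$ and $f(y)=1$. Extend $f$ to $\R^n$ arbitrarily. Additivity makes every difference $f[s,t]$ in the GSH zero, so $\F_{\mathcal Y}f=0$. The interpolant of $f$ is therefore affine. It vanishes at $\zero,y^1,\dots,y^n$, so it is zero. This contradicts $f(y)=1$.
\end{proof}

Only finitely many values of $f$ enter this argument, so $f$ can be replaced with a polynomial. Thus the lattice hypothesis in Theorem \ref{thm:main} cannot be dropped, even for smooth functions.

Two poised sets from \cite{HJP} illustrate the result. The set $\{\zero,\pm e^1,\pm e^2,-e^1-e^2\}$ is not a minimal poised set for the GSH \cite[Example 5.8]{HJP}, yet its interpolation Hessian is a GSH. The interpolation Hessian on $\{\zero,\pm e^1,\pm e^2,(e^1-e^2)/\sqrt2\}$ \cite[Section 2]{HJP} is not a GSH for any choice of directions.

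\section{Conclusion}\label{sec:conc}

For $n\geq2$, the GSH includes every consistent Hessian formula on a lattice. An identity or inequality that holds for all GSHs therefore holds for all such formulae. This depends on the inner matrices being allowed to differ, since a common inner matrix limits the order to $2$. Orders $1$ and $2$ are available with orthogonal inner matrices. For every $N\geq3$, the infimum of $\max_i\kappa(T_i)$ over GSHs of order at least $N$ lies between $\frac12\sqrt{n+2}$ and $22\sqrt n$.

These results describe what the construction can express. We do not claim that the high-order GSHs built here are preferable in computation to classical difference formulae.

Several questions remain. We have not optimized the constants $\frac12$ and $22$, and we do not know whether the infimum above is the same for all $N\geq3$. The proof of Theorem \ref{thm:main} gives no useful bound on the number of columns of $S$. Finally, for nodes that do not lie on a lattice, we have a complete answer only for quadratic interpolation.

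\begin{thebibliography}{99}
\bibitem{AH} C. Audet and W. Hare. \emph{Derivative-Free and Blackbox Optimization}. Springer, 2017.
\bibitem{Chen} Y. Chen. Relationships between full-space and subspace quadratic interpolation models and simplex derivatives. arXiv:2602.10374, 2026.
\bibitem{CHR} Y. Chen, W. Hare, and L. Roberts. Accuracy and relationships of quadratic models in derivative-free optimization. arXiv:2605.12819, 2026.
\bibitem{CSV} A. R. Conn, K. Scheinberg, and L. N. Vicente. \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.
\bibitem{CT} I. Coope and R. Tappenden. Efficient calculation of regular simplex gradients. arXiv:1710.01427, 2017.
\bibitem{CV} A. L. Cust\'odio and L. N. Vicente. Using sampling and simplex derivatives in pattern search methods. \emph{SIAM J. Optim.}, 18:537--555, 2007.
\bibitem{Fornberg} B. Fornberg. Generation of finite difference formulas on arbitrarily spaced grids. \emph{Math. Comp.}, 51:699--706, 1988.
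\bibitem{GZZ} H. Guo, Z. Zhang, and R. Zhao. Hessian recovery for finite element methods. arXiv:1406.3108, 2014.
\bibitem{HJ} W. Hare and G. Jarry-Bolduc. Calculus identities for generalized simplex gradients: rules and applications. \emph{SIAM J. Optim.}, 30:853--884, 2020.
\bibitem{HJP20} W. Hare, G. Jarry-Bolduc, and C. Planiden. Hessian approximations. arXiv:2011.02584, 2020.
\bibitem{HJP} W. Hare, G. Jarry-Bolduc, and C. Planiden. A matrix algebra approach to approximate Hessians. \emph{IMA J. Numer. Anal.}, 44(4), 2024. Numbering follows arXiv:2304.03222.
\bibitem{JP} G. Jarry-Bolduc and C. Planiden. Using generalized simplex methods to approximate derivatives. Preprint, Optimization Online, 2024.
\bibitem{PPBA} S. Pachal, Prashanth L. A., S. Bhatnagar, and A. Achar. Generalized random direction Newton algorithms for stochastic optimization. arXiv:2602.19893, 2026.
\bibitem{Tchakaloff} V. Tchakaloff. Formules de cubatures m\'ecaniques \`a coefficients non n\'egatifs. \emph{Bull. Sci. Math.}, 81:123--134, 1957.
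\end{thebibliography}
\end{document}
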